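# The Variable Arm Pool Is Asymptotically Optimal When There Are Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The variable arm pool algorithm of Tracà, Rudin and Yan plays at random among the arms with the best empirical means, and shrinks this pool like $1/t$. It performs well in their experiments, although it eventually stops exploring. We show that with many arms it is optimal, including the leading constant.

Suppose that rewards are Gaussian with variance $\sigma^2$ and that the means are drawn from a positive Lipschitz density on an interval. Over $n$ rounds the algorithm has Bayes regret $(2+o(1))\,\sigma\sqrt{n\log n\log\log n}$, with a tuning that depends only on $n$. No policy that is ignorant of the top of the interval does better, even if it knows $\sigma$ and the shape of the density. The boundary of the pool settles by itself on the curve given by the law of the iterated logarithm. When rewards are scaled by a periodic multiplier, a thresholded pool remains optimal, and the regret is scaled by the geometric mean of the multiplier's minimum and its average.

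## 1. Introduction

A retailer with a large catalogue features one product each day. A simple way to choose is to keep a shortlist of the products that have sold best so far, pick one of them at random, and shorten the list as the season goes on. On days when many customers are expected, the list is shortened further. This is the *variable arm pool* algorithm of Tracà, Rudin and Yan (2020). With $m$ arms and a known reward multiplier $G(t)$, the pool in round $t$ holds about $cm/(tG(t))$ arms.

Those authors single out this algorithm for its consistent empirical performance, but their theory does not explain it. Their regret bound requires the pool to contain all the arms infinitely often, which does not happen if $G$ is bounded away from zero. In that case the algorithm eventually becomes greedy, and on a fixed set of arms its regret can be linear. Their simulations, however, use up to 200 arms with uniformly drawn means and at most 1500 rounds. We therefore ask:

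> *When there are many arms, how much is lost by using a pool that shrinks like $1/t$ instead of the best possible policy?*

One would expect a substantial loss. The pool sees only the ranking of the empirical means, so it cannot tell whether a difference between two arms is statistically significant. We show that, to first order, nothing is lost unless the competing policy is told the highest possible mean.

Our contributions are:

1. A regret bound for the pool, with one tuning for all noise levels and all priors in our class.
2. A lower bound for general policies, with the same constant.
3. A limit theorem for the boundary of the pool.
4. The exact gain from regulating greed in this setting.

| Section | Subject | Result | Proof |
|---|---|---|---|
| 3.2 | Regret of the pool | Theorem 1 | Appendix A |
| 3.3 | Lower bounds for all policies | Theorem 2 | Appendix B |
| 3.4 | Boundary of the pool | Theorem 3 | Appendix C |
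| 3.5 | Gain from regulating greed | Corollary 4 | Section 3.5 |

## 2. Related Work

Bandits with an unlimited supply of randomly drawn arms go back to Berry et al. (1997). For Bernoulli arms with uniform means they proved a lower bound of $\sqrt{2n}$, which Bonald and Proutière (2013) matched. Chan and Hu (2018) obtained sharp constants for other rewards that are bounded above. In these works the best means approach the largest possible reward, so good arms are almost noiseless.

When good arms are noisy, the bounds of Wang, Audibert and Munos (2008) match only up to logarithmic factors. The closest work to our setting is that of Bayati et al. (2020). They prove a lower bound $\Omega(\sqrt n)$, an upper bound $O(\sqrt n\log^2 n)$ for subsampled UCB with a known noise level, and an upper bound $\tilde O(n^{2/3})$ for subsampled greedy with Gaussian rewards. We obtain the exact asymptotics, and attain them without knowing the noise level.

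Allocating samples by empirical rank is familiar from best arm identification (Audibert, Bubeck and Munos, 2010; Karnin, Koren and Somekh, 2013; Abbasi-Yadkori et al., 2018). The need for an iterated logarithm when testing against unknown small gaps is due to Farrell (1964), and Jamieson et al. (2014) build it into their confidence bounds. Our Lemma 10 plays the role of Farrell's bound. The pool algorithm, in contrast, contains no iterated logarithm.

Our lower bound borrows two further devices. One is to disclose an arm's mean once enough has been paid for it, as in the idealized algorithm of Chan and Hu. The other is the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Stopping exploration when $G(t)$ exceeds a threshold was proposed by Tracà, Rudin and Yan for $\varepsilon$-greedy and UCB. Wu, Guo and Liu (2018) study a related rule. Both analyses concern a fixed set of arms.

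## 3. The variable arm pool with many arms

### 3.1 Problem setup

There are $n$ rounds and $M$ arms, where $M$ may depend on $n$. Arm $j$ has mean $\mu_j=\theta-\Delta_j$. The gaps $\Delta_j$ are independent, with a density $f$ that is positive and Lipschitz on an interval $[0,B]$ and zero elsewhere. Thus $\theta$ is the highest possible mean. Uniform means on $[0,1]$ are an example.

Playing arm $j$ in round $t$ reveals an independent draw $X_j(t)\sim\mathcal N(\mu_j,\sigma^2)$ and earns $G(t)X_j(t)$. We write $T_j$ for the number of pulls of arm $j$ so far and $\widehat X_j$ for its average unscaled reward. The multiplier $G$ is a known bounded sequence. Let
$$g=\inf_t G(t)>0,\qquad W_n=\sum_{t=1}^nG(t),\qquad \Psi_n=\log n\,\log\log n .$$
If $I_t$ is the arm played in round $t$, the regret is
$$R_n=\sum_{t=1}^nG(t)\,\Delta_{I_t}.$$
Expectations are taken over the means, the rewards and the policy. All limits are as $n\to\infty$ with $f$, $\sigma$ and $G$ fixed.

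Measuring regret against the best of the $M$ arms, instead of against $\theta$, lowers its expectation by $W_n\mathbb E\min_j\Delta_j=O(n/M)$. This is $o(\sqrt{n\Psi_n})$ when $M=\Omega(\sqrt{n/\log n})$, so in that range our results hold for both definitions.

### 3.2 The algorithm and its regret

Fix a threshold $z$. Round $t$ is *low* if $G(t)\le z$, and *high* otherwise.

> **Algorithm 1: variable arm pool with threshold**
>
> **Input:** $n$, $G$, $z$.
>
> **Initialization:** keep $m=\big\lceil 2\sqrt{W_n/(z\log n)}\,\big\rceil$ arms and play each once. Set the *clock* to $\tau=m$.
>
> **For** $t=m+1,\dots,n$:
> - If round $t$ is low, increase $\tau$ by one and let $k_\tau=\max\{1,\lfloor m^2/\tau\rfloor\}$. Play uniformly at random among the $k_\tau$ kept arms with the highest $\widehat X_j$.
> - If round $t$ is high, play the kept arm with the highest $\widehat X_j$.
> - Update the empirical mean of the arm played.

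When $G\equiv z=1$, this is exactly the algorithm of Tracà, Rudin and Yan, run on $m$ arms with $c=m$. An arm that has left the pool may return to it. The algorithm does not use $\theta$, $f$ or $\sigma$.

> **Theorem 1 (Regret bound).** Suppose that $M\ge m$ and that the low rounds have positive lower density. Then Algorithm 1 satisfies
> $$\mathbb E[R_n]\le(1+o(1))\,\sigma\sqrt{\log\log m}\,\Big(z\,m\log m+\frac{2W_n}{m}\Big)=(2+o(1))\,\sigma\sqrt{z\,W_n\Psi_n}.$$

The first term is the regret while the pool shrinks. It is charged at the low rate $z$. The second term is the regret after the pool has shrunk to one arm. Both terms are proportional to $\sigma$ and neither involves $f$, which is why a single value of $m$ balances them for every problem.

### 3.3 Comparison with all other policies

> **Theorem 2 (Lower bounds).** Let $M$ be arbitrary, and consider policies that may depend on $n$, $G$, $f$ and $\sigma$.
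>
> (a) Every such policy, even one that knows $\theta$, satisfies $\mathbb E[R_n]\ge(\sqrt2-o(1))\,\sigma\sqrt{g\,W_n\Psi_n}$.
>
> (b) If the policy does not depend on $\theta$, then for every fixed interval $\Theta$ of positive length,
> $$\sup_{\theta\in\Theta}\mathbb E_\theta[R_n]\ge(2-o(1))\,\sigma\sqrt{g\,W_n\Psi_n}.$$

The regret of Algorithm 1 is the same for all $\theta$. So for $G\equiv z=1$ it is asymptotic to $2\sigma\sqrt{n\Psi_n}$, and this cannot be improved by knowing $f$, $\sigma$, and $\theta$ to any fixed precision. Exact knowledge of $\theta$ is worth at most a factor $\sqrt2$.

### 3.4 The boundary of the pool

Let $G\equiv z=1$. An arm that has stayed in the pool up to round $t\ll m^2$ has about $N(t)=t^2/(2m^2)$ samples. Let $\theta-h_t$ be the lowest empirical mean in the pool in round $t$.

> **Theorem 3 (Iterated logarithm).** Draw $t$ from $\{m+1,\dots,m^2\}$ with probability proportional to $1/t$, independently of everything else. Then
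> $$\frac{h_t}{\sigma\sqrt{2\log\log m\,/\,N(t)}}\longrightarrow1\quad\text{in probability}.$$

For this random $t$, $\log\log N(t)/\log\log m\to1$ in probability. The denominator is therefore the envelope in the law of the iterated logarithm, with the correct constant and the correct $\sigma$.

Here is the intuition. The pool has $m/\sqrt{2N}$ members when each has $N$ samples. Suppose that its boundary lies $\alpha$ standard errors below $\theta$, and that the surviving arms have density $D$ per unit of gap. The pool then has about $D\alpha\sigma/\sqrt N$ members, so the $1/t$ schedule holds the product $D\alpha$ constant. When $\alpha$ is small, noise pushes good arms out, so $D$ falls and $\alpha$ must rise. This continues until good arms are no longer lost, which happens at the iterated logarithm.

### 3.5 The gain from regulating greed

> **Corollary 4.** Let $G$ be periodic with minimum $g$ and average $\bar G$, and let $z=g$ and $M\ge m$. Algorithm 1 has regret $(2+o(1))\sigma\sqrt{g\bar G}\sqrt{n\Psi_n}$, which is optimal in the sense of Theorem 2(b). A policy that depends on neither $G$ nor $\theta$ has regret at least $(2-o(1))\sigma\bar G\sqrt{n\Psi_n}$ for some cyclic shift of $G$ and some $\theta\in\Theta$.

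The first claim combines Theorems 1 and 2. For the second, average the regret over the cyclic shifts and apply Theorem 2(b) to the constant multiplier $\bar G$. Regulating greed thus saves a factor $\sqrt{\bar G/g}$.

Periodicity is not needed to find the optimal constant. For the Wave multiplier $21+20\sin(t/4)$ of Tracà, Rudin and Yan, every $z>1$ is allowed in Theorem 1. The optimal regret in the sense of Theorem 2(b) is therefore asymptotic to $2\sigma\sqrt{21\,n\Psi_n}$.

### 3.6 Discussion of cases that are not covered

The results are asymptotic and their error terms decay very slowly, so they give no numerical guarantee at moderate horizons. The proofs use Gaussian noise and a known horizon. For nonconstant $G$ we regulate the pool with a threshold, and we do not analyze the original rule that divides the pool size by $G(t)$.

## 4. Conclusions

With many arms, a pool that shrinks like $1/t$ does the work of an optimally tuned confidence bound while using only the order of the empirical means. It finds both the noise level and the iterated logarithm by itself. With a threshold, it also extracts the full first-order benefit of a periodic multiplier. It would be interesting to know which pool schedules are optimal when the density of the means vanishes or diverges at the top.

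## Appendix A. Regret bound for the variable arm pool

### A.1 Conventions

Rescaling the rewards does not change the algorithm, so we take $\sigma=1$. We let the algorithm run forever. Fix a small $\varepsilon\in(0,10^{-3})$. All statements are for sufficiently large $m$. Positive constants $c,C$ may depend on $\varepsilon,f,G,z$, whereas the constants in $O(\varepsilon)$ depend only on $G$ and $z$.

Let $\nu$ be the law of $\Delta_j$ and let $\rho=f(0)$. Choose $y_*\le1$ such that $|f/\rho-1|\le\varepsilon$ on $[0,3y_*]$.

Call $x_j=\theta-\widehat X_j$ the *empirical gap* of arm $j$. After $T$ pulls it equals $x_j(T)=\Delta_j+\xi_j(T)$, where $\xi_j(T)$ is an average of $T$ standard normal variables. The maximal inequality for the martingale $\exp(yT\xi_j(T)-Ty^2/2)$ gives, for $s,y>0$,
$$\mathbb P\big(\xi_j(T)\ge y\text{ for some }T\ge s\big)\le e^{-sy^2/2},\tag{1}$$
and likewise for $-\xi_j$. Hence $V_j(y)=\#\{T:\xi_j(T)\le-y\}$ is stochastically dominated by an exponential variable with mean $2/y^2$.

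We index low rounds by their clock $\tau$, and write $h_\tau$ for the largest empirical gap in the pool. Arms in the pool have $x_j\le h_\tau$, and the other kept arms have $x_j\ge h_\tau$.

**Poisson processes.** We generate the random choices as follows. Each arm has an independent unit-rate Poisson process $\Pi_j$. During a low round the processes of the pool members run until one of them jumps, and that arm is played. Given the past, the choice is uniform and the round lasts an exponential time of rate $k_\tau$. An arm that has spent total time $v$ in the pool has $T_j\ge\Pi_j(v)$.

**Windows.** Put
$$\tau_\ell=m(1+\varepsilon)^\ell,\qquad\kappa_\ell=m^2/\tau_\ell,\qquad N_\ell=\tau_\ell^2/(2m^2).$$
Window $\ell$ consists of the low rounds with $\tau_{\ell-1}<\tau\le\tau_\ell$.

**Levels.** Let $a=\sqrt{2(1+12\varepsilon)\log\log m}$. For a *level* $\alpha\in[a^{1/11},a]$, define
$$u=\frac{\sqrt2\,\alpha}{m},\qquad b_\ell=u\kappa_\ell=\frac{\alpha}{\sqrt{N_\ell}},\qquad s_\ell=\frac{\sqrt\alpha}{b_\ell^2}=\alpha^{-3/2}N_\ell .$$
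The following terms refer to a given level.

- Window $\ell$ is *admissible* if $b_\ell\le y_*$ and $\kappa_\ell\ge\alpha^{10}$. In such a window $|k_\tau/\kappa_\ell-1|\le\varepsilon$.
- A round $\tau$ of window $\ell$ is *tight* if $h_\tau\le b_\ell$.
- A window is *crowded* if at least a fraction $\varepsilon$ of its rounds are tight.
- For $\alpha^7u\le y\le y_*$, an event is *$y$-rare* if its probability is at most $C\exp(-c(y/u)^{3/7})$.

Since $(y/u)^{3/7}\ge\alpha^3$, a union of $e^{O(\alpha^2)}$ $y$-rare events is $y$-rare.

The plan is to show that a crowded window leaves behind many well-sampled good arms, and that these arms survive through windows that are not crowded.

### A.2 Three lemmas

> **Lemma 5.** Let $\tau$ be a round of an admissible window $\ell$, and let $\alpha^7u\le y\le\varepsilon b_\ell$. The following holds outside a $y$-rare event. If round $\tau$ is tight and at least $(1-\varepsilon)k_\tau$ pool members have $\Delta_j\le h_\tau+\varepsilon b_\ell$, then at least $(1-O(\varepsilon))y/u$ pool members have $\Delta_j\le y$.

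*Proof.* Write $b=b_\ell$. Given the history $\mathcal F$ before round $\tau$, the gaps are independent. The posterior of $\Delta_j$ has density proportional to $e^{-T_j(x_j-\Delta)^2/2}$ with respect to $\nu$. Let $F_{\rm in}$ and $F_{\rm out}$ be the sums of these posteriors over the arms inside and outside the pool.

**First step: the total posterior mass.** Let
$$Z=\sup_{v\ge y}\Big|\frac{\#\{j:\Delta_j\le v\}}{\nu[0,v]}-m\Big|,\qquad\bar Z=\mathbb E[Z\mid\mathcal F].$$
The ratio is a martingale as $v$ decreases to $y$, and $m\nu[0,y]\ge1$. Doob's $L^2$ inequality and the binomial moment generating function give $\mathbb E\exp\big(Z\sqrt{\nu[0,y]/m}\big)\le8e$. By Jensen's inequality the same holds for $\bar Z$.

Thus $\bar Z\le\varepsilon^2/(\rho u)$ except with probability $C\exp(-c\sqrt{y/(\alpha u)})$. This exception is $y$-rare because $\alpha\le(y/u)^{1/7}$. For all $v\ge y$ simultaneously,
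$$\big|(F_{\rm in}+F_{\rm out})[0,v]-m\nu[0,v]\big|\le\bar Z\,\nu[0,v].\tag{2}$$

**Second step: below the boundary.** Suppose the round is tight, and let $\bar h=\max(h_\tau,y)\le b$. Put $I=[0,\bar h]$ if $\bar h\le2\varepsilon b$, and $I=(\bar h-\varepsilon b,\bar h]$ otherwise. Then $\varepsilon\bar h\le|I|\le2\varepsilon b$, and each endpoint of $I$ is either $0$ or at least $y$. For $A=I$ and for $A=[0,\bar h]$ we claim that
$$\frac{F_{\rm in}(A)}{\nu(A)}\le\frac{F_{\rm in}[0,y]}{\nu[0,y]}+\frac{4\bar Z}{\varepsilon}.$$
This is trivial if $\bar h=y$. Otherwise every arm outside the pool has $x_j\ge\bar h$, so its posterior density with respect to $\nu$ increases on $[0,\bar h]$. Hence $F_{\rm out}(A)/\nu(A)\ge F_{\rm out}[0,y]/\nu[0,y]$, and the claim follows from (2). Consequently $F_{\rm in}(A)\le d\,|A|$, where
$$d=(1+O(\varepsilon))\,F_{\rm in}[0,y]/y+O(\varepsilon)/u .$$

**Third step: above the boundary.** A pool member has $x_j\le\bar h$. Its likelihood decreases on $[\bar h,\infty)$, and for $v\ge0$ it is no larger at $\bar h+v$ than at $\bar h-v$. Cover $(\bar h,\bar h+\varepsilon b]$ by consecutive intervals of length $|I|$, of total length at most $3\varepsilon b$. Each of them has $F_{\rm in}$-mass at most $2F_{\rm in}(I)$. Therefore
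$$F_{\rm in}[0,\bar h+\varepsilon b]\le(1+6\varepsilon)\,b\,d.\tag{3}$$

**Fourth step: from masses to counts.** Given $\mathcal F$, the counts in the lemma are sums of independent Bernoulli variables. If the left side of (3) is below $(1-2\varepsilon)k_\tau$, the hypothesis of the lemma has conditional probability at most $e^{-2\varepsilon^2k_\tau}\le e^{-cy/u}$. Otherwise (3) and $k_\tau/b\ge(1-\varepsilon)/u$ give $F_{\rm in}[0,y]\ge(1-O(\varepsilon))y/u$. The conclusion then fails with conditional probability at most $e^{-cy/u}$, by Chernoff's bound. ∎

> **Lemma 6.** Let $\ell$ be admissible and $\alpha^7u\le y\le\varepsilon b_\ell$. The following holds outside a $y$-rare event. If window $\ell$ is crowded, then at its end at least $(1-O(\varepsilon))y/u$ arms have $\Delta_j\le y$ and $T_j\ge s_\ell$.

*Proof.* Write $b=b_\ell$. Let $S_\tau$ be a subset of the pool determined by the gaps and the past, and let $Q$ count the rounds of the window in which the arm played lies in $S_\tau$. A Bernoulli($q$) variable $\chi$ satisfies $\mathbb Ee^{q/2-\chi}\le1$. The resulting supermartingale gives
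$$\mathbb P\Big(\sum_\tau|S_\tau|/k_\tau\ge2Q+2\lambda\Big)\le e^{-\lambda}.\tag{4}$$

**First step: overrated arms.** Let $S_\tau$ be the pool members with $x_j\le b$ and $\Delta_j>x_j+\varepsilon b$. Then $Q\le\sum_jV_j(d_j)$, where $d_j=\max(\varepsilon b,\Delta_j-b)$. With $\lambda_0=(\varepsilon b)^2/4$,
$$\mathbb Ee^{\lambda_0V_j(d_j)}\le1+4\lambda_0\,\mathbb E[d_j^{-2}]\le1+Cb .$$
The variables $V_j(d_j)$ are independent, so $Q\le Cm/b$ except with probability $e^{-mb}$. By (4) with $\lambda=mb$, outside a $y$-rare event we have $\sum_\tau|S_\tau|/k_\tau\le Cm/b\le C\tau_\ell/\alpha$. Thus $|S_\tau|>\varepsilon k_\tau$ in at most a fraction $C/\alpha$ of the window.

**Second step: undersampled arms.** Now let $S_\tau$ be the pool members with $\Delta_j\le y$ and $T_j<s_\ell$. Outside a $y$-rare event at most $Cmy$ arms have $\Delta_j\le y$, and then $Q\le Cmys_\ell$. Apply (4) with $\lambda=my$. Outside a $y$-rare event, the average of $|S_\tau|$ over the window is at most
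$$C\,my\,s_\ell\kappa_\ell/\tau_\ell\le C\alpha^{-3/2}my\le C\alpha^{-1/2}\,y/u .$$
Thus $|S_\tau|>\varepsilon y/u$ in at most a fraction $C\alpha^{-1/2}$ of the window.

**Third step: choosing a round.** By Markov's inequality, outside a $y$-rare event the exception in Lemma 5 occurs in at most a fraction $\varepsilon/2$ of the window. A crowded window therefore contains a tight round that avoids all three exceptions. In that round the first step supplies the hypothesis of Lemma 5. By the second step, at most $\varepsilon y/u$ of the arms that the lemma provides have $T_j<s_\ell$. ∎

For admissible $\ell\le\ell'$, call arm $j$ *$(\ell,\ell')$-steady* if:

1. $\xi_j(T)\le\varepsilon b_\ell$ for all $T\ge\alpha^{-1/4}s_\ell$;
2. $\xi_j(T)\le(1-\varepsilon)b_i$ whenever $\ell<i\le\ell'$ and $T\ge(1-8\varepsilon)N_i$;
3. $\Pi_j(v)\ge(1-\varepsilon)v$ for all $v\ge s_\ell$.

Steadiness is independent across arms and independent of the gaps. By (1) and its Poisson analogue, it fails with probability at most
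$$2e^{-\varepsilon^2\alpha^{1/4}/2}+(\ell'-\ell)\,e^{-(1-10\varepsilon)\alpha^2/2}.\tag{5}$$

> **Lemma 7.** Fix a level. Outside an event of probability $Ce^{-cm}$, the following holds for all admissible $\ell<\ell'$ such that none of the windows $\ell+1,\dots,\ell'$ is crowded. Suppose arm $j$ is $(\ell,\ell')$-steady, has $\Delta_j\le\varepsilon b_{\ell'}$, and has $T_j\ge\alpha^{-1/4}s_\ell$ at the end of window $\ell$. Then $T_j\ge s_{\ell'}$ at the end of window $\ell'$.

*Proof.* Whether a round is tight is decided before its duration is drawn. Each window has at least $cm$ rounds, and $(\tau_i-\tau_{i-1})/\kappa_i\ge N_i-N_{i-1}$. By Chernoff's bound, outside an event of probability $Ce^{-cm}$, the non-tight rounds of every admissible uncrowded window $i$ last at least $(1-4\varepsilon)(N_i-N_{i-1})$ in total.

We show by induction on $i=\ell+1,\dots,\ell'$ that $x_j\le b_i$ throughout window $i$. This puts $j$ in the pool in every non-tight round of that window.

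- If $N_i\le N_\ell/\varepsilon$, condition 1 gives $x_j\le(\varepsilon+\sqrt\varepsilon)b_i\le b_i$.
- Otherwise the induction hypothesis shows that $j$ has already spent time at least $(1-4\varepsilon)(N_{i-1}-N_\ell)\ge(1-7\varepsilon)N_i$ in the pool. Condition 3 gives $T_j\ge(1-8\varepsilon)N_i$, and condition 2 gives $x_j\le b_i$.

In window $\ell'$ alone, the arm therefore spends time at least $\varepsilon N_{\ell'}$ in the pool. Hence $T_j\ge(1-\varepsilon)\varepsilon N_{\ell'}\ge s_{\ell'}$. ∎

### A.3 While the pool shrinks

From now on the level is $a$ unless another is named, so $u=\sqrt2a/m$. Put
$$b(\tau)=um^2/\tau,\qquad\tau_*=8um^2/(\varepsilon y_*)\le Cam,\qquad[x]=\min(\max(x,0),B).$$
Let $x_{(1)}\le x_{(2)}\le\cdots$ be the ordered empirical gaps in a given round, which may be low or high.

> **Proposition 8.**
>
> (a) Let $\ell'$ be admissible and $a^7u\le y\le\varepsilon b_{\ell'}$. Outside a $y$-rare event, at least $(1-O(\varepsilon))y/u$ arms have $\Delta_j\le y$ and $T_j\ge s_{\ell'}$ at the end of window $\ell'$.
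>
> (b) Let $a^{10}u\le y\le\varepsilon y_*/2$. Outside a $y$-rare event, at least $(1-O(\varepsilon))y/u$ arms have $x_j\le(1+\varepsilon)y$ in all rounds whose clock satisfies $\varepsilon b(\tau)<y$.
>
> (c) In every round with clock $\tau\ge\tau_*$,
> $$\mathbb E\max_{i\le k_\tau}\big([x_{(i)}]-ui\big)_+\le O(\varepsilon)\,b(\tau)+Ca^{10}u .$$

*Proof.* (a) Let $\ell_0$ be the first admissible window. Then $b_{\ell_0}\ge y_*/2$ and $\kappa_{\ell_0}=o(m)$. By (1), each arm has $\sup_Tx_j(T)\le y_*/2$ with a fixed positive probability. So, except with probability $e^{-cm}$, every round of window $\ell_0$ is tight.

There are at most $C\log m$ admissible windows, and $(1-10\varepsilon)a^2/2\ge(1+\varepsilon)\log\log m$. Thus (5) is at most $Ce^{-ca^{1/4}}$. For each $\ell$, the number of arms with $\Delta_j\le y$ that are not $(\ell,\ell')$-steady is binomial, with mean at most $Cmy\,e^{-ca^{1/4}}=o(y/u)$. Outside a $y$-rare event this number is at most $\varepsilon y/u$.

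Discard these events, and those of Lemmas 6 and 7, for all $\ell\in[\ell_0,\ell']$. Their union is $y$-rare. Apply Lemma 6 to the last crowded window $\ell\le\ell'$, followed by Lemma 7 if $\ell<\ell'$.

(b) Let $\ell'$ be the last window with $\varepsilon b_{\ell'}\ge y$. It is admissible, it ends before the rounds in question, and $s_{\ell'}\ge c\sqrt a/y^2$. By (1) and the same binomial bound, outside a $y$-rare event at most $\varepsilon y/u$ arms have both $\Delta_j\le y$ and $\xi_j(T)>\varepsilon y$ for some $T\ge s_{\ell'}$. Now use (a).

(c) Apply (b) at all positive multiples $y$ of $2\varepsilon b(\tau)+a^{10}u$ up to $\varepsilon y_*/2$. Let $Y$ be the largest multiple at which its conclusion fails, with $Y=0$ if there is none. Summing the failure probabilities gives $\mathbb EY=o(u)$.

For $i\le k_\tau$ we have $ui\le b(\tau)+u$. Use the smallest multiple above $Y$ at which (b) provides $i$ arms. This gives
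$$[x_{(i)}]\le ui+O(\varepsilon)b(\tau)+Ca^{10}u+CY.$$
Because $\tau\ge\tau_*$, such a multiple exists unless $Y$ is the largest multiple. In that case the inequality holds because $B\le CY$. ∎

### A.4 After the pool has shrunk to one arm

> **Proposition 9.** In every round with clock $\tau>m^2$, we have $\mathbb E\big[[x_{(1)}]\big]\le(1+O(\varepsilon))\,u$.

*Proof.* Proposition 8 stops at pools of size $a^{10}$. We cover the smaller pools with a bounded number of lower levels.

**First step: the stages.** Let $\gamma=(8/87)^{1/16}\in(6/7,1)$ and $\alpha_i=a^{\gamma^{i-1}}$ for $1\le i\le17$. Thus $\alpha_1=a$ and $\alpha_{17}=a^{8/87}$. Let $\ell_i$ be the last window with $\kappa_\ell\ge\alpha_i^{10}$.

Stage 1 consists of the windows $\ell_0,\dots,\ell_1$. For $i\ge2$, stage $i$ consists of the $O(\varepsilon^{-1}\log a)$ windows $\ell_{i-1}+1,\dots,\ell_i$. In stage $i$ we use level $\alpha_i$. Put
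$$u_i=\frac{\sqrt2\,\alpha_i}{m},\qquad\bar s_i=\alpha_i^{-3/2}N_{\ell_i},\qquad y_i=\frac1{\alpha_i^2\sqrt{\bar s_i}}=u_i\kappa_{\ell_i}\alpha_i^{-9/4}.$$
Then $\alpha_i^7u_i\le y_i\le\varepsilon u_i\kappa_{\ell_i}$ and $y_i\le y_1$. The exponents are chosen so that
$$\bar s_{i-1}\ge\alpha_i^{-7/4}N_{\ell_{i-1}}\ \ (i\ge2),\qquad u_i\kappa_{\ell_i}\ge a^{1/87}u,\qquad\bar s_{17}\,u^2\ge c\,a^{2/87}.\tag{6}$$

The expected number of arms with $\Delta_j\le y_1$ is at most $Ca^9$. By (1), (5) and (6), with probability at least $1-e^{-a^c}$ every such arm has the following properties:

- It is $(\ell,\ell_i)$-steady at level $\alpha_i$, for all $i\ge2$ and $\ell_{i-1}\le\ell\le\ell_i$.
- It satisfies $|\xi_j(\lceil\bar s_i\rceil)|\le\alpha_i/\sqrt{\bar s_i}$ for all $i$.
- It satisfies $\xi_j(T)\le\varepsilon u$ for all $T\ge\bar s_{17}$.

Let $\mathcal S$ be the event that this holds, together with the conclusions of Proposition 8(a) at $(\ell_1,y_1)$ and of Lemmas 6 (at $y_i$) and 7 in each stage $i\ge2$. Then $\mathbb P(\mathcal S)\ge1-e^{-a^c}$.

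Fix $y=\lambda u$ with $\varepsilon\le\lambda\le\log^2a$. An *$i$-champion* is an arm with $\Delta_j\le y$ that has $T_j\ge\bar s_i$ at the end of stage $i$.

**Second step: a stage with no crowded window.** Let $i\ge2$ be such a stage. On $\mathcal S$, every $(i-1)$-champion is an $i$-champion. This is Lemma 7, whose hypotheses follow from the first two inequalities in (6).

**Third step: the other stages.** Suppose that $i=1$ or that stage $i$ has a crowded window. On $\mathcal S$, at least $r=(1-O(\varepsilon))y_i/u_i$ arms have $\Delta_j\le y_i$ and $T_j\ge\bar s_i$ at the end of the stage. For $i=1$ this is Proposition 8(a). For $i\ge2$ it follows from Lemmas 6 and 7, starting at the last crowded window of the stage. If $y\ge y_i$, these arms are $i$-champions.

Suppose $y<y_i$. Consider an observer who sees the history and knows which arms have $\Delta_j\le y_i$. The gap of each such arm is disclosed to the observer just after its $\lceil\bar s_i\rceil$-th pull. Call a disclosure *typical* if $|x_j|\le2\alpha_i/\sqrt{\bar s_i}$ at that moment. On $\mathcal S$ all disclosures are typical.

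Just before a typical disclosure, the log-likelihood of $\Delta_j$ varies by $O(1/\alpha_i)$ over $[0,y_i]$. The observer's conditional probability that $\Delta_j\le y$ is therefore at least $(1-3\varepsilon)y/y_i$. So the probability that $\lceil r\rceil$ typical disclosures occur and the first $\lceil r\rceil$ all exceed $y$ is at most
$$\exp\big(-(1-O(\varepsilon))\,y/u_i\big).$$
This equals $e^{-(1-O(\varepsilon))\lambda}$ for $i=1$, and is at most $e^{-a^c}$ for $i\ge2$.

**Fourth step: integrating the tail.** On $\mathcal S$, a 17-champion has $x_j\le(\lambda+\varepsilon)u$ forever after stage 17. In any round with clock above $m^2$, we thus have
$$\mathbb P\big(x_{(1)}>(\lambda+\varepsilon)u\big)\le e^{-(1-O(\varepsilon))\lambda}+e^{-a^c}\qquad(\varepsilon\le\lambda\le\log^2a).$$
Integrating up to $\lambda=\log^2a$ gives $(1+O(\varepsilon))u$. The range up to $\lambda=2a^{10}$ adds $o(u)$, by the bound at $\lambda=\log^2a$. The rest of the tail of $[x_{(1)}]$ adds $o(u)$, by Proposition 8(b). ∎

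### A.5 Proof of Theorem 1

**First step: from gaps to empirical gaps.** Arm $j$ is played at most $\min\{V_j(\varepsilon\Delta_j),n\}$ times while $x_j\le(1-\varepsilon)\Delta_j$. These pulls have expected regret at most
$$Cm\,\mathbb E\min\{1/\Delta_1,\,n\Delta_1\}\le Cm\log n.$$
Every other pull after the initialization has $\Delta_j\le[x_j]/(1-\varepsilon)$.

**Second step: summing over rounds.** By the density assumption, there is $p>0$ such that the clock in round $t>m$ is at least $pt$.

- The initialization and the rounds with $\tau<\tau_*$ cost at most $Cam$.
- In a low round with $\tau_*\le\tau\le m^2$, the rank played is uniform on $\{1,\dots,k_\tau\}$. Proposition 8(c) gives
$$\mathbb E\big[[x_{I_t}]\big]\le\big(\tfrac12+O(\varepsilon)\big)b(\tau)+Ca^{10}u.\tag{7}$$
These rounds cost at most $z(\tfrac12+O(\varepsilon))um^2\log m+Ca^{10}um^2$.
- In a high round with $\tau_*\le\tau\le m^2$, rank 1 is played, so (7) holds without the term $\tfrac12$. Since $b(\tau)\le um^2/(pt)$ and $t\le m^2/p$, these rounds cost at most $O(\varepsilon)um^2\log m+Ca^{10}um^2$.
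- The remaining rounds cost at most $(1+O(\varepsilon))W_nu$, by Proposition 9.

**Third step: collecting the terms.** Each of $m\log n$, $am$ and $a^{10}um^2$ is $o(um^2\log m)$. Therefore
$$\mathbb E[R_n]\le(1+O(\varepsilon))\Big(\frac z2\,um^2\log m+W_nu\Big).\tag{8}$$
Substitute $u=2\sqrt{(1+12\varepsilon)\log\log m}\,/m$, use $\log m\sim\frac12\log n$, and let $\varepsilon\to0$. ∎

## Appendix B. The lower bounds

Again $\sigma=1$ and $\rho=f(0)$. Fix $0<\delta<1/10$.

### B.1 The cost of testing one arm

> **Lemma 10.** Let $\xi(T)$ be the running average of independent standard normal variables, and let
> $$Y=\sum_{T=1}^{s-1}\int_0^B\Delta\,f(\Delta)\,e^{T\xi(T)\Delta-T\Delta^2/2}\,d\Delta .$$
> For large $s$, we have $\mathbb P\big(Y<(1-4\delta)\rho\log s\log\log s\big)\le(\log s)^{-2}$.

*Proof.* Put $L=\log s$, $A=\sqrt{2(1-\delta)\log L}$, $Z_T=\sqrt T\xi(T)$ and $\psi(x)=\sqrt{2\pi}\,xe^{x^2/2}$.

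**First step: a single term.** Substitute $v=\sqrt T\Delta$ and restrict the integral to $|v-Z_T|\le\delta A/4$. This shows that the $T$-th term of $Y$ is at least $(1-o(1))\rho\,\psi(Z_T)/T$, uniformly over $T\ge L^{10}$ and $\delta A/2\le Z_T\le2A$.

**Second step: independent blocks.** Let $r=\lceil3/\delta^2\rceil$ and $n_i=\lfloor s^{i/r}\rfloor$. For $0\le i<r$, block $i$ is the set of $T$ with $L^{10}n_i\le T<n_{i+1}$. Let $\bar\psi=\psi\,\mathbf 1_{[\delta A,A]}$, and define
$$Z'_T=\frac{T\xi(T)-n_i\xi(n_i)}{\sqrt{T-n_i}}\quad(T\text{ in block }i),\qquad Y_i=\sum_{T\text{ in block }i}\frac{\bar\psi(Z'_T)}T .$$
The $Y_i$ are independent. Except with probability $o(L^{-2})$, we have $|Z_{n_i}|\le L$ for all $i$. In that case $|Z_T-Z'_T|\le2L^{-4}$ whenever $\bar\psi(Z'_T)>0$, and so $Y\ge(1-o(1))\rho\sum_iY_i$.

**Third step: concentration.** A standard normal $Z$ has $\mathbb E\bar\psi(Z)=(1-\delta^2)A^2/2$ and $\operatorname{Var}\bar\psi(Z)\le CA^3L^{1-\delta}$. Hence $\mathbb EY_i\sim(1-\delta^2)A^2L/(2r)$.

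Gebelein's (1941) inequality states that if $Z,Z'$ are jointly Gaussian standard variables with correlation $\varrho$, then $|\operatorname{Cov}(h(Z),h(Z'))|\le|\varrho|\operatorname{Var}h(Z)$ for every square-integrable $h$. Within a block, $Z'_T$ and $Z'_{T'}$ have correlation at most $\sqrt{T/T'}$ for $T\le T'$. Summing gives $\operatorname{Var}Y_i\le CA^3L^{2-\delta}$.

By Chebyshev's inequality, $Y_i<(1-\delta)\mathbb EY_i$ has probability at most $CL^{-\delta}$. By independence, this happens for more than $\delta r$ blocks with probability $O(L^{-3})$. Outside these exceptions,
$$Y\ge(1-o(1))(1-\delta)^3(1-\delta^2)\,\rho L\log L\ge(1-4\delta)\rho L\log L.\qquad∎$$

### B.2 Proof of Theorem 2

For (a), take $\theta=0$. For (b), translate so that $\Theta\supset[0,\eta]$ with $0<\eta\le B/4$. Draw $\theta$ from a continuously differentiable density $\varphi$ on $\mathbb R$ that is positive exactly on $(0,\eta)$, and include this draw in all expectations.

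We may assume that $\mathbb E[R_n]\le\sqrt n\log n$, since otherwise there is nothing to prove. The notation $\tilde O$ hides powers of $\log n$. Put
$$s=\lceil n^{1-\delta}\rceil,\qquad w=n^{-1/2}\log^2n,\qquad H=(1-4\delta)\log s\log\log s .$$
Here $T_j$ denotes the final number of pulls. Arm $j$ is *promoted* if $T_j\ge s$. Let $J$ be the number of arms tried, and define
$$K=\sum_j\Delta_j\min(T_j,s),\qquad U=\min\Big\{w,\min_{j\text{ promoted}}\Delta_j\Big\},$$
$$\Lambda=\sum_{j\text{ promoted}}\frac{\rho}{\mathcal L(x_j(s))},\qquad\mathcal L(x)=\int f(\Delta)\,e^{sx\Delta-s\Delta^2/2}\,d\Delta .$$
Each term of $\Lambda$ is the posterior density of $\Delta_j$ at zero after $s$ pulls.

**First step: decomposition of $\mathbb E[R_n]$.** The decision to try an arm is independent of its gap. Hence
$$\mathbb E\Delta_1\,\mathbb EJ\le\mathbb EK\le\mathbb E[R_n]/g=\tilde O(\sqrt n).$$
Call the first $s$ pulls of an arm *early*. The number of early pulls is at most $\sqrt sK+s\,\#\{j\text{ tried}:\Delta_j\le s^{-1/2}\}$, which has expectation $\tilde O(\sqrt{sn})$. Every other pull has gap at least $U$. Since $U\le w$,
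$$\mathbb E[R_n]\ge g\,\mathbb EK+W_n\mathbb EU-o(\sqrt n).\tag{9}$$

**Second step: a lower bound on $\mathbb EK$.** Let $\mathbb Q_j$ be the law obtained by setting $\Delta_j=0$. The event $\{T_j>T\}$ depends on arm $j$ only through its first $T$ rewards. The likelihood ratio of those rewards, for gap $\Delta$ against gap $0$, is $e^{Tx_j(T)\Delta-T\Delta^2/2}$. Changing measure gives
$$\mathbb E\Lambda=\rho\sum_j\mathbb Q_j(T_j\ge s),\qquad\mathbb EK=\sum_j\sum_{T=0}^{s-1}\mathbb E\big[\Delta_j\mathbf 1_{\{T_j>T\}}\big]\ge\sum_j\mathbb E_{\mathbb Q_j}\big[Y^{(j)}\mathbf 1_{\{T_j\ge s\}}\big],$$
where $Y^{(j)}$ is the variable of Lemma 10 built from the noise of arm $j$. It is independent of $\{T_j\ge1\}$, so
$$\mathbb EK\ge H\,\mathbb E\Lambda-\rho H(\log s)^{-2}\,\mathbb EJ.$$
The last term is $o(\mathbb EK)$. With (9) we obtain
$$\mathbb E[R_n]\ge(1-o(1))\,\mathbb E\big[gH\Lambda+W_nU\big]-o(\sqrt n).\tag{10}$$

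**Third step: part (a).** For $\Delta\le w$, the laws of $s$ rewards with gaps $\Delta$ and $0$ are within $\sqrt s\,w$ in total variation. Thus
$$\mathbb P(T_j\ge s\mid\Delta_j=\Delta)\le\mathbb Q_j(T_j\ge s)+\sqrt s\,w\,\mathbb P(T_j\ge1).$$
A union bound gives $\mathbb P(U<y)\le\lambda y$ for $y\le w$, where
$$\lambda=(1+o(1))\mathbb E\Lambda+C\sqrt s\,w\,\mathbb EJ+1/w=(1+o(1))\mathbb E\Lambda+o(\sqrt n/H).$$
Since $1/\lambda\le w$, it follows that $\mathbb EU\ge1/(2\lambda)$. By (10) and the arithmetic–geometric mean inequality, $\mathbb E[R_n]\ge(1-o(1))\sqrt{2gHW_n}$. Letting $\delta\to0$ proves (a).

**Fourth step: the score for $\theta$.** Let $\phi_T$ be the $\mathcal N(0,1/T)$ density, $p_T=f*\phi_T$, and $\zeta_T=p_T'/p_T$. Since $f$ is positive and Lipschitz on $[0,B]$,
$$p_s'(x)=\rho\,\phi_s(x)-f(B)\,\phi_s(x-B)+O(p_s(x)).$$
As $p_s=\phi_s\mathcal L$, this gives
$$\zeta_s(x)\le\rho/\mathcal L(x)+C.\tag{11}$$
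Restricting the convolution to $[0,s^{-1/2}]$ gives $p_s(x)\ge cs^{-1/2}\phi_s(x)e^{-\sqrt s|x|}$, and a similar bound holds at $B$. Consequently $\int\zeta_s^2\,p_s\le C\sqrt s$.

Given $\theta$, the variable $\zeta_T(x_j(T))$ is the score for $\theta$ of the first $T$ rewards of arm $j$. It is therefore a martingale in $T$, started at zero. The arms are independent given $\theta$, so
$$S=\sum_{j\text{ tried}}\zeta_{T_j\wedge s}\big(x_j(T_j\wedge s)\big)$$
is the final value of a martingale in the round number. The expected sum of squared increments from arm $j$ is at most $\mathbb P(T_j\ge1)\int\zeta_s^2p_s$. Thus $\mathbb ES^2\le C\sqrt s\,\mathbb EJ$, and $w\,\mathbb E|S|\to0$.

**Fifth step: the posterior of $\theta$.** Let $\mathcal H$ be generated by the whole history and the means of the promoted arms. Given $\mathcal H$, the density of $\theta$ is
$$q(\theta)\propto\varphi(\theta)\prod_{j:\,1\le T_j<s}p_{T_j}(\theta-\widehat X_j)\prod_{j\text{ promoted}}f(\theta-\mu_j).$$
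Let $\mathcal E\in\mathcal H$ be the event that some arm is promoted and that all promoted arms have $\mu_j\ge-B/2$. By (9), $\mathbb P(U=w)\le\mathbb EU/w\to0$. A promoted arm with $\mu_j<-B/2$ forces $K\ge sB/2$, which has vanishing probability. Hence $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, let $\mu^\circ$ be the largest promoted mean, so that $U=\min(\theta-\mu^\circ,w)$. The density $q$ vanishes below $\mu^\circ$. It is Lipschitz on $[\mu^\circ,\infty)$, because $\theta-\mu_j\le3B/4$ for promoted arms wherever $\varphi(\theta)>0$. At most $n/s$ arms are promoted. By (11), almost everywhere on $\{q>0\}$,
$$-q'/q\le\Lambda+\Gamma,\qquad\text{where }\ \Gamma=|\varphi'/\varphi|+|S|+Cn/s .$$
The fourth step shows that $w\,\mathbb E\Gamma\to0$. Integrating by parts on $[\mu^\circ,\infty)$,
$$\mathbb P(U<w\mid\mathcal H)=-\int_{\mu^\circ}^\infty Uq'\,d\theta\le\mathbb E[U\Lambda\mid\mathcal H]+w\,\mathbb E[\Gamma\mid\mathcal H].$$

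**Sixth step: part (b).** Given $\mathcal H$, the variable $U$ increases with $\theta$. The variable $\Lambda$ decreases with $\theta$, because $x_j(s)$ increases with $\theta$ and $\mathcal L$ is increasing. Their conditional covariance is therefore nonpositive, and
$$\mathbb E[U\mid\mathcal H]\,\mathbb E[\Lambda\mid\mathcal H]\ge\chi:=\mathbf 1_{\mathcal E}\,\big(\mathbb P(U<w\mid\mathcal H)-w\,\mathbb E[\Gamma\mid\mathcal H]\big)_+ .$$
Here $0\le\chi\le1$ and $\mathbb E\chi\to1$. The arithmetic–geometric mean inequality gives
$$\mathbb E[gH\Lambda+W_nU\mid\mathcal H]\ge2\chi\sqrt{gHW_n}.$$
Insert this in (10) and let $\delta\to0$. The supremum over $\Theta$ is at least the average under $\varphi$, which proves (b). ∎

## Appendix C. The boundary of the pool

*Proof of Theorem 3.* We use the notation of Appendix A, where now $\tau=t$. Let $\beta_t=\sqrt{2\log\log m/N(t)}$, so that $b(t)=\sqrt{1+12\varepsilon}\,\beta_t$. Fix $0<\eta<1$ and take $\varepsilon<\eta/12$.

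The random round lies in $[\tau_*,m^2/a^{11}]$ with probability tending to one. For $t$ in this range, Proposition 8(c) shows that $e_t=\max_{i\le k_t}([x_{(i)}]-ui)_+$ has expectation $O(\varepsilon)b(t)$.

**First step: the upper bound.** We have $[h_t]\le b(t)+e_t$. Markov's inequality gives $\mathbb P(h_t>(1+\eta)\beta_t)=O(\varepsilon)/\eta$.

**Second step: the lower bound.** Let $\pi_t=\mathbb P(h_t<(1-\eta)\beta_t)$, and let $\bar\pi$ be its average over the random round. When $h_t<(1-\eta)\beta_t$, the mean of $[x_j]$ over the pool is at most
$$e_t+\frac1{k_t}\sum_{i\le k_t}\min\{ui,(1-\eta)b(t)\}=e_t+\Big(\frac{1-\eta^2}2+o(1)\Big)b(t).$$
So the coefficient $\frac12$ in (7) can be replaced by $\frac12(1-\eta^2\pi_t)$. The two terms of (8) are asymptotically equal, and the proof of Theorem 1 now yields
$$\mathbb E[R_n]\le\big(2-\eta^2\bar\pi+O(\varepsilon)\big)\sqrt{n\Psi_n}.$$
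The regret of the algorithm does not depend on $\theta$, so Theorem 2(b) forces $\limsup\bar\pi=O(\varepsilon)/\eta^2$.

Neither the algorithm nor $\beta_t$ depends on $\varepsilon$. Letting $\varepsilon\to0$ in both steps completes the proof. ∎
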